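# When Does a Weighted Realized Variance Converge Almost Surely? An Exact Condition for Deterministic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the process
$$dX_t=b_t\,dt+\sigma(t)\,dW_t$$
be observed at deterministic, possibly irregular, times. We study estimators that add squared non-overlapping increments with deterministic positive weights. We give a necessary and sufficient condition for their stochastic error to vanish almost surely for all square integrable drifts and all adapted volatilities with bounded paths. The condition is that Talagrand's functional $\gamma_1$, for an explicit distance between sampling designs, tends to zero along the tails of the sequence.

For the spot volatility estimator of Avesani and Bertrand, this is the hypothesis missing from their almost sure convergence theorem. On regular grids with $n$ steps, a nondecreasing window size $A_n=o(n)$ must satisfy exactly $A_n/\log\log n\to\infty$. Moving the sampling times by an arbitrarily small fixed fraction of the step can raise the requirement to $A_n/\log n\to\infty$. The same criterion characterizes the deterministic sequences of partitions along which the Brownian quadratic variation converges almost surely.

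**Key-words:** Stochastic Volatility, Irregular Sampling, Strong Consistency, Quadratic Variation, Generic Chaining.

**AMS Classifications:** 62M05, 60F15, 60G17.

## 1 Introduction

A financial market produces a single price path. It is therefore natural to ask whether a volatility estimator, computed from finer and finer samples of that path, converges along the path.

Avesani and Bertrand [1] consider irregular sampling times $t_i$, with steps $\Delta_i=t_{i+1}-t_i$ and largest step $\|\Delta\|$. For $t\in[t_j,t_{j+1})$ their estimator is, up to a convention on the ends of the window,
$$S_{A,\Delta}(t)=\frac1A\sum_{-A/2\le i<A/2}\frac{(X_{t_{j+i+1}}-X_{t_{j+i}})^2}{\Delta_{j+i}}. \tag{1}$$
They state [1, Th. 3.1] that it converges almost surely to $\frac12[\sigma^2(t_+)+\sigma^2(t_-)]$ whenever $A\to\infty$ and $A\|\Delta\|\to0$. Their moment bounds give convergence in probability. We shall see that the almost sure statement needs a further hypothesis, even for Brownian motion on dyadic grids, and we determine this hypothesis exactly. Later studies of kernel estimators, such as Kristensen [8] and Figueroa-López and Li [7], concentrate on convergence in probability, in mean square and in law.

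The corresponding question for the unweighted quadratic variation of Brownian motion is classical. Lévy [10] proved almost sure convergence along refining partitions. Dudley [3] proved it when the mesh of the $n$-th partition is $o(1/\log n)$, and Fernandez de la Vega [5] showed that $O(1/\log n)$ is not enough. Neither Lévy's condition nor Dudley's is necessary. Levental and Erickson [9] used decoupling to turn the question into one about a Gaussian sequence. They obtained in this way further sufficient and necessary conditions, and a new proof of Lévy's theorem. We know of no earlier characterization by the Hausdorff geometry of the sampling sets, and of none for weighted sums such as (1).

We treat all these sums together. The main point is a lower bound: the expected worst error over any family of sampling designs is at least a universal constant times the $\gamma_1$ functional of the family. The errors form a Gaussian chaos of order two, and for a general chaos the chaining upper bounds cannot be reversed [13]. Here we read the chaos in suitable coordinates, each attached to the two ends of a sampling interval. This reduces the problem to Talagrand's theorem on independent exponential variables [12]. The first step is decoupling, as in [9]. Our upper bound uses bracketing with a truncation that depends on the level, an idea familiar from Ossiander [11].

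Section 2 gives the model and Section 3 the general criterion. Section 4 applies it to the estimator (1), and Section 5 to the quadratic variation. The longer proofs are in the appendixes: the lower bound in Appendix A, the upper bound in Appendix B, and the results of Section 4 in Appendix C.

## 2 Description of the Model

Let $W$ be a Wiener process on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, and let
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma(s)\,dW_s,\qquad 0\le t\le1 .$$
The following assumptions are in force throughout.

**(H1)** The processes $b$ and $\sigma$ are progressively measurable, and $\int_0^1(b_s^2+\sigma^2(s))\,ds<\infty$ a.s.

**(H2)** The sampling times and the weights are deterministic.

The volatility may jump and may depend on $W$. For an interval $I=(a,a']$ we write $X(I)=X_{a'}-X_a$. The norm of $L^1$ is denoted by $\|\cdot\|_1$. The letter $C$ denotes universal constants.

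**Remark 2.1:** Suppose that two integrands agree almost everywhere on an interval, for the outcomes in some event. On that event their stochastic integrals a.s. have the same increments in the interval, since the bracket of the difference is constant there. We use this to replace $\sigma$ by $\sigma1_{\{|\sigma|\le K\}}$.

## 3 Volatility Estimation

### 3.1 Description of the Estimators

A *block* is a function $f=\alpha1_I$, where $\alpha>0$ and $I\subset[0,1]$ is a nonempty interval, open on the left and closed on the right. Its *weight* is $\|f\|_1=\alpha|I|$. A *design* $F$ is a finite set of blocks with disjoint supports and total weight at most one. The empty design $\emptyset$ is allowed. We denote by $w(F)$ the largest weight in $F$, and set
$$S_F(X)=\sum_{\alpha1_I\in F}\alpha\,X(I)^2,\qquad Z_F(X)=S_F(X)-\sum_{f\in F}\int_0^1f(s)\sigma^2(s)\,ds .$$
Thus $S_F$ is the estimator and $Z_F$ is its stochastic error. The notation $Z_F(W)$ refers to the case $b=0$, $\sigma=1$.

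**Example 1:** The estimator (1) has $A$ blocks $1_I/(A|I|)$, each of weight $1/A$.

**Example 2:** The realized variance along a partition of $[0,1]$ has one block $1_I$ for each interval of the partition.

**Example 3:** Any normalized kernel estimator with a nonnegative kernel is of the form $S_F$.

The map $S_F^{1/2}$ is a seminorm on paths. If $y$ is absolutely continuous, the Cauchy–Schwarz inequality gives
$$\big|S_F(x+y)^{1/2}-S_F(x)^{1/2}\big|^2\le S_F(y)\le w(F)\int_0^1\dot y_s^{\,2}\,ds. \tag{2}$$

### 3.2 Size of a Family of Designs

**Definition 1** *The distance $d(F,G)$ is the Hausdorff distance in $L^1$ between the finite sets $F\cup\{0\}$ and $G\cup\{0\}$.*

So $d(F,G)\le u$ means that every block of either design with weight greater than $u$ is within $u$ of a block of the other. In particular $d(F,\emptyset)=w(F)$.

**Definition 2** *For a metric space $(T,d)$, let*
$$\gamma_1(T,d)=\sup_{T'}\ \inf_{(T_k)}\ \max_{x\in T'}\ \sum_{k\ge0}2^k\,d(x,T_k).$$
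*Here $T'$ ranges over the finite subsets of $T$, and the sets $T_k\subset T'$ satisfy $|T_0|=1$ and $|T_k|\le2^{2^k}$. For a family $\mathcal D$ of designs, put $\Gamma(\mathcal D)=\gamma_1(\mathcal D\cup\{\emptyset\},d)$.*

One may think of $T_k$ as a codebook of $2^k$ bits. Allowing the $T_k$ to lie in a larger metric space changes $\gamma_1$ by a factor of at most 2. An $L$-Lipschitz map multiplies $\gamma_1$ by at most $L$.

Let $N(T,u)$ be the least number of closed balls of radius $u$, centred in $T$, that cover $T$. We use two standard facts [13, Ch. 1]. First,
$$C^{-1}\sup_{u>0}u\log N(T,u)\le\gamma_1(T,d)\le C\int_0^\infty\log N(T,u)\,du. \tag{3}$$
Second, a finite $T$ has successively finer partitions $\mathcal B_k$, with $\mathcal B_0=\{T\}$ and $|\mathcal B_k|\le2^{2^k}$, such that
$$\max_{x\in T}\sum_{k\ge0}2^k\operatorname{diam}B_k(x)\le C\gamma_1(T,d). \tag{4}$$
Here $B_k(x)$ is the cell of $\mathcal B_k$ that contains $x$.

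**Lemma 3.1** *For any families of designs $\mathcal D_1,\mathcal D_2,\dots$,*
$$\Gamma\Big(\bigcup_r\mathcal D_r\Big)\le C\sup_r\Big\{\Gamma(\mathcal D_r)+\log(r+1)\sup_{F\in\mathcal D_r}w(F)\Big\}.$$

**Proof:** We may assume that the union is finite. Take nearly optimal sets $T^r_k$ for $\mathcal D_r\cup\{\emptyset\}$. Put $T_0=\{\emptyset\}$. For $k\ge1$, let $T_k$ consist of $\emptyset$ and the elements of all the $T_{k-1}^r$ with $r<2^{2^{k-1}}$. Then $|T_k|\le2^{2^k}$.

Let $F\in\mathcal D_r$. The levels $k\ge1$ with $r<2^{2^{k-1}}$ contribute at most $2\sum_k2^kd(F,T^r_k)$ to $\sum_k2^kd(F,T_k)$. The other levels contribute at most $Cw(F)\log(r+1)$. ∎

### 3.3 Strong Consistency

**THEOREM 3.1** *Let $\mathcal D$ be a countable family of designs.*

*i) We have $\ \mathbb E\sup_{F\in\mathcal D}|Z_F(W)|\ge C^{-1}\,\Gamma(\mathcal D)$.*

*ii) If $b=0$ and $|\sigma|\le1$, then $\ \mathbb E\sup_{F\in\mathcal D}|Z_F(X)|\le C\big(\Gamma(\mathcal D)^{1/4}+\Gamma(\mathcal D)\big)$.*

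**Proof:** See Appendixes A and B. ∎

We do not claim that the exponent $1/4$ is optimal. The criterion only requires that the two bounds vanish together. For a sequence of designs $(F_n)$, put
$$\Gamma_m=\Gamma(\{F_n:n\ge m\}),\qquad\Gamma_\infty=\lim_{m\to\infty}\Gamma_m\in[0,\infty].$$

**THEOREM 3.2** *The following statements are equivalent.*

*a) $Z_{F_n}(W)\to0$ a.s.*

*b) $Z_{F_n}(X)\to0$ a.s. for every $X$ whose volatility has a.s. bounded paths.*

*c) $\Gamma_\infty=0$.*

*Moreover, if $w(F_n)\to0$, then $\limsup_n|Z_{F_n}(W)|$ is a.s. equal to a constant $\ell\in[0,\infty]$, and*
$$C^{-1}\Gamma_\infty\le\ell\le C\big(\Gamma_\infty^{1/4}+\Gamma_\infty\big). \tag{5}$$

**Proof:** Assume c). If $b=0$ and $|\sigma|\le K$, Theorem 3.1 ii) gives $\mathbb E\sup_{n\ge m}|Z_{F_n}(X)|\to0$, hence almost sure convergence. Remark 2.1 extends this to volatilities with bounded paths. Since $w(F_m)\le2\Gamma_m\to0$, inequality (2) allows us to add the drift. This proves b), which contains a).

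Now let $L=\limsup_n|Z_{F_n}(W)|$, and suppose that $L<\infty$ a.s. Then $\sup_nS_{F_n}(W)^{1/2}$ is an a.s. finite measurable seminorm of a Gaussian process. By Fernique's theorem [6] it has moments of all orders. Dominated convergence and Theorem 3.1 i) give
$$\mathbb EL=\lim_m\mathbb E\sup_{n\ge m}|Z_{F_n}(W)|\ge C^{-1}\Gamma_\infty .$$
In particular a) implies c). In all cases, Theorem 3.1 ii) gives $\mathbb EL\le C(\Gamma_\infty^{1/4}+\Gamma_\infty)$.

Finally, expand $W$ in the Schauder basis, where its coefficients are independent. If $w(F_n)\to0$, then by (2) the removal of finitely many terms does not change $L$. Kolmogorov's zero–one law shows that $L$ is constant, and (5) follows. ∎

## 4 How Large Must the Window Be?

Fix $t\in(0,1)$. Consider a sequence of sampling schemes and window sizes $A_n$ such that, as in [1], $A_n\to\infty$ and $A_n\|\Delta^{(n)}\|\to0$. Let $S_n(X)$ be the estimator (1) for the $n$-th scheme. Its *window* is the list $(I_1,\dots,I_{A_n})$ of the sampling intervals that it uses, from left to right.

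For two windows of the same size $A$, define
$$\rho=\max_{1\le i\le A}\Big(1-\frac{|I_i\cap I_i'|}{\max(|I_i|,|I_i'|)}\Big).$$
This is a metric, since the $i$-th term is the total variation distance between the uniform laws on $I_i$ and $I'_i$. Let $N_A(\varepsilon)$ be the covering number, at $\rho$-radius $\varepsilon$, of the finite set of windows with $A_n=A$. We put $N_A(\varepsilon)=1$ if this set is empty. The relevant condition is that the number of distinguishable windows of size $A$ grows less than exponentially:

**(E)** For every $\varepsilon>0$, $\ A^{-1}\log N_A(\varepsilon)\to0$ as $A\to\infty$.

**THEOREM 4.1** *i) If (E) holds and $\sigma^2$ has a.s. finite one-sided limits at $t$, then*
$$S_n(X)\to\tfrac12\big[\sigma^2(t_+)+\sigma^2(t_-)\big]\quad a.s.$$

*ii) If (E) fails, there is a constant $\ell>0$, depending only on the windows, such that*
$$\limsup_n|S_n(X)-\sigma^2(t)|\ge\ell\,\sigma^2(t)\quad a.s.$$
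*for every $X$ whose volatility is a.s. continuous at $t$.*

**Corollary 4.2** *Suppose that the $n$-th scheme is $0=t_{n,0}<\dots<t_{n,n}=1$ and that $A_n$ is nondecreasing. Put $\eta_n=\max_i|nt_{n,i}-i|$.*

*i) If $\eta_n\to0$, then (E) holds if and only if $A_n/\log\log n\to\infty$.*

*ii) If $A_n/\log n\to\infty$, then (E) holds whatever the schemes.*

*iii) Given $(A_n)$ and $\eta\in(0,1/2]$, there are schemes with $\eta_n\le\eta$ for which (E) holds only if $A_n/\log n\to\infty$.*

**Proof:** See Appendix C for both results. ∎

**Remark:** The threshold $\log\log n$ recalls the condition of Deheuvels [2] for kernel density estimators, and $\log n$ recalls the law of Erdős and Rényi [4]. In i), failure already occurs along the refining regular grids with $n=4^l$. Refinement therefore does not rescue the almost sure statement of [1]. Our results do not bear on the central limit theorem stated with it.

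## 5 What Follows for the Quadratic Variation?

We regard a partition $\pi$ as a finite subset of $[0,1]$ containing $0$ and $1$. Let $Q_\pi(X)$ be the sum of the squared increments along $\pi$. Let $d_H$ be the ordinary Hausdorff distance between closed subsets of $[0,1]$.

**THEOREM 5.1** *For deterministic partitions $\pi_n$, we have $Q_{\pi_n}(W)\to1$ a.s. if and only if*
$$\gamma_1\big(\{\pi_n:n\ge m\}\cup\{[0,1]\},\ d_H\big)\longrightarrow0\qquad(m\to\infty). \tag{6}$$
*In that case $Q_{\pi_n}(X)\to\int_0^1\sigma^2(s)\,ds$ a.s. whenever $\sigma$ has a.s. bounded paths.*

**Proof:** Let $F_\pi$ be the design of Example 2, and associate the empty design with the set $[0,1]$. Then $d(F_\pi,\emptyset)=2d_H(\pi,[0,1])$. By Theorem 3.2 it is enough to prove
$$d_H(\pi,\pi')\le d(F_\pi,F_{\pi'})\le2d_H(\pi,\pi').$$

Suppose that $x\in\pi'$ is at distance $r>0$ from $\pi$. Some interval $I$ of $\pi$ contains $(x-r,x+r)$, and every interval of $\pi'$ lies on one side of $x$. Hence $1_I$ is at distance at least $r$ from $F_{\pi'}\cup\{0\}$. By symmetry this gives the first inequality.

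Let $u=d_H(\pi,\pi')$, and let $(a,a']$ be an interval of $\pi$ longer than $2u$. Then $\pi'$ avoids $(a+u,a'-u)$ and has points within $u$ of $a$ and of $a'$. So it has an interval whose ends are within $u$ of $a$ and $a'$. This gives the second inequality. ∎

**Remark:** Both classical theorems follow. Dudley's is Lemma 3.1 with one design in each family. For Lévy's, cut $[0,1]$ into $\lceil1/u\rceil$ equal cells. Two sets that meet the same cells are within $u$ of each other. Along a refining sequence the collection of cells met increases, so $N(T,u)\le\lceil1/u\rceil$. The diameter of the tails tends to zero with the mesh, and (3) gives (6).

Because (6) is also necessary, it yields closure properties with no assumption on meshes or nesting.

**Corollary 5.2** *Suppose that the quadratic variation of $W$ converges a.s. to 1 along $(\pi_n)$ and along $(\pi'_n)$. Then it does so along the merged partitions $(\pi_n\cup\pi_n')$. It also does so along $(\varphi(\pi_n))$, for every Lipschitz map $\varphi:[0,1]\to[0,1]$ fixing $0$ and $1$, monotone or not.*

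**Proof:** We have $d_H(\pi\cup\pi',\tau\cup\tau')\le d_H(\pi,\tau)+d_H(\pi',\tau')$. Given codebooks $T_k$ and $T_k'$, use $\{\tau\cup\tau':\tau\in T_k,\ \tau'\in T'_k\}$ at level $k+1$, and repeat the first of these sets at level $0$. This proves (6) for the merged partitions. The map $\pi\mapsto\varphi(\pi)$ is Lipschitz for $d_H$ and fixes $[0,1]$, so it also preserves (6). ∎

One might hope to decide the question by replacing the errors with Gaussian variables of the same covariance. This gives a wrong answer.

**Proposition 5.3** *There are deterministic partitions $\pi_n$, with mesh tending to zero, such that $\limsup_nQ_{\pi_n}(W)=\infty$ a.s., while the centred Gaussian sequence with the covariance of $(Q_{\pi_n}(W))$ tends to zero a.s.*

**Proof:** For $r\ge3$ put $K=\lfloor2^rr^{-3/4}\rfloor$, so that $K2^{-r}\le1/2$. We shall choose integers $0=j_0<j_1<\dots<j_{K+1}$ with $j_l\ge j_{l-1}+r$. A dyadic interval of length $2^{-j_l}$ is said to have rank $l$. Let $\Pi_r$ consist of the partitions into intervals of ranks $1,\dots,K+1$ in which each rank $l\le K$ covers a length of at most $2^{-r}$. The sequence $(\pi_n)$ lists $\Pi_3,\Pi_4,\dots$ in turn.

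Group the intervals of rank $l\le K$ into consecutive packets of $2^r$. In each packet, mark the interval with the largest $W(I)^2$. The maximum of $2^r$ independent $\chi_1^2$ variables has mean at least $r/C$. By the law of large numbers we can choose $j_1,\dots,j_K$ successively so that the following holds with probability at least $1-2^{-r}$. For every $l\le K$ and every interval $J$ of rank $l-1$, the marked intervals of rank $l$ in $J$ satisfy $\sum W(I)^2\ge r2^{-r}|J|/C$.

Select, rank after rank, the marked intervals that are not yet covered, and complete with intervals of rank $K+1$. At each of the first $K$ stages, at least half of $[0,1]$ is uncovered. We obtain $\pi\in\Pi_r$ with $Q_\pi(W)\ge r^{1/4}/C$. The first assertion follows from the Borel–Cantelli lemma.

The Gaussian sequence can be realized as $G_\pi=\sqrt2\sum_I\mathbb W(I\times I)$, where $\mathbb W$ is a white noise on the unit square. For $l\le K$, there are at most $\exp(Cr2^{j_l-r})$ choices for the intervals of rank $l$, and each gives a sum of variance at most $2^{1-j_l-r}$. The expected maximum modulus of these sums is at most $C2^{-r}\sqrt r$.

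For the last rank there are at most $2^{2^{j_K}}$ choices, each of variance at most $2^{1-j_{K+1}}$. Their contribution is at most $1/r$ if $j_{K+1}$ is large. Hence $\mathbb E\max_{\Pi_r}|G_\pi|\le Cr^{-1/4}$. Since $\operatorname{Var}G_\pi\le2^{1-r}$ on $\Pi_r$, Gaussian concentration and the Borel–Cantelli lemma give the second assertion. ∎

## A APPENDIX (Proof of the Lower Bound)

We prove Theorem 3.1 i). It suffices to treat a finite set $T$ of designs containing $\emptyset$. There is no drift here, and we write the intervals as $(a,b]$.

### A.1 Coordinates for Designs

For $j,p\in\mathbb Z$, let $\Lambda_{j,p}(s)=(1-|2^js-p|)_+$. For each triple of integers $\kappa=(j,p,q)$ with $5\le q-p\le25$, put
$$x_\kappa(F)=\sum_{\alpha1_{(a,b]}\in F}2^{-j}\alpha\,\Lambda_{j,p}(a)\,\Lambda_{j,q}(b).$$
A block contributes only if $3<2^j(b-a)<27$. So each design has finitely many nonzero coordinates.

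**Lemma A.1** *For all designs $F$ and $G$, $\ d(F,G)\le C\max_\kappa|x_\kappa(F)-x_\kappa(G)|$.*

**Proof:** Denote the maximum by $\delta$, and let $f=\alpha1_{(a,b]}\in F$. Choose $j$ with $10\le2^j(b-a)<20$. Multiplying time by $2^j$ and heights by $2^{-j}$ preserves $L^1$ norms. We may therefore assume that $j=0$, and we omit this index.

Let $P=\{p\in\mathbb Z:|p-a|<3\}$ and $Q=\{q\in\mathbb Z:|q-b|<3\}$. There are at most 36 pairs $(p,q)\in P\times Q$, and all satisfy $5\le q-p\le25$. A block that contributes to one of these coordinates starts before $a+4$ and ends after $b-4$, so it contains $(a+b)/2$. Thus only $f$ contributes in $F$, and at most one block contributes in $G$.

Let $p_0$ and $q_0$ be integers nearest to $a$ and $b$. Then $x_{p_0,q_0}(F)\ge\alpha/4$. If $x_{p_0,q_0}(G)=0$, we get $\|f\|_1\le80\delta$.

Otherwise the contributing block $g=\alpha'1_{(a',b']}\in G$ satisfies $|a'-a|<3/2$ and $|b'-b|<3/2$. So $P$ contains every $p$ with $\Lambda_p(a')>0$, and $Q$ contains every $q$ with $\Lambda_q(b')>0$. We use the identities $\sum_p\Lambda_p(s)=1$ and $\sum_pp\Lambda_p(s)=s$. With $y_{p,q}=x_{p,q}(F)-x_{p,q}(G)$ and sums over $P\times Q$, they give
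$$\sum y_{p,q}=\alpha-\alpha',\qquad\sum(p-a')y_{p,q}=\alpha(a-a'),\qquad\sum(q-b')y_{p,q}=\alpha(b-b').$$
Each sum has modulus at most $C\delta$. Therefore
$$\|f-g\|_1\le\alpha\big(|a-a'|+|b-b'|\big)+23|\alpha-\alpha'|\le C\delta .$$
In both cases $f$ is within $C\delta$ of $G\cup\{0\}$. We conclude by exchanging $F$ and $G$. ∎

### A.2 Comparison with Exponential Variables

Let $\mathcal K$ be the finite set of indices $\kappa$ for which $x_\kappa$ is not identically zero on $T$. Let $(\mathcal E_\kappa)$ be independent variables with density $\frac12e^{-|s|}$.

**Lemma A.2** *We have $\ \mathbb E\max_{F\in T}\big|\sum_{\kappa\in\mathcal K}x_\kappa(F)\mathcal E_\kappa\big|\le C\,\mathbb E\max_{F\in T}|Z_F(W)|$.*

**Proof:** *First step: decoupling.* Extend $W$ to a two-sided Brownian motion, and let $W'$ be an independent copy. Put $D_F=\sum_{\alpha1_I\in F}\alpha W(I)W'(I)$. Then
$$2D_F=Z_F\Big(\frac{W+W'}{\sqrt2}\Big)-Z_F\Big(\frac{W-W'}{\sqrt2}\Big),$$
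so $\mathbb E\max_T|D_F|\le\mathbb E\max_T|Z_F(W)|$.

*Second step: independent Gaussian variables.* The functions $e_{j,p}=2^{-(j+1)/2}\Lambda_{j,p}'$ have norm one in $L^2(\mathbb R)$. For $j'\ge j$ and $\Lambda=\Lambda_{j',p'}$,
$$\int\Lambda'_{j,p}\,\Lambda'=2^j\Big[2\Lambda(p2^{-j})-\Lambda((p-1)2^{-j})-\Lambda((p+1)2^{-j})\Big].$$
The three points lie on the grid $2^{-j'}\mathbb Z$, where $\Lambda$ vanishes except at $p'2^{-j'}$. Hence a given $e_{j,p}$ has a nonzero inner product with at most three functions of any level $j'$, finer or coarser. Each such product has modulus at most $2^{-|j-j'|/2}$. The absolute row sums of the Gram matrix are thus at most $3\sum_{l\in\mathbb Z}2^{-|l|/2}<18$.

For $\kappa=(j,p,q)\in\mathcal K$, put $u_\kappa=e_{j,p}$ and $v_\kappa=e_{j,q}$. Each function occurs at most 21 times in each family. So the Gram matrix $U$ of $(u_\kappa)$ has operator norm at most $400$. Let $\zeta$ be an independent centred Gaussian vector with covariance $\mathrm{Id}-U/400$, and put
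$$\xi_\kappa=\frac1{20}\int u_\kappa\,dW+\zeta_\kappa .$$
The $\xi_\kappa$ are independent standard normal variables, jointly Gaussian with $W$. Consequently
$$\mathbb E[W(I)\mid\xi]=\frac1{20}\sum_\kappa\xi_\kappa\int_Iu_\kappa .$$
Construct $\xi'$ in the same way from $W'$ and $(v_\kappa)$, independently. Then
$$\mathbb E[D_F\mid\xi,\xi']=\frac1{400}\sum_{\kappa,\kappa'}\xi_\kappa\xi'_{\kappa'}\sum_{\alpha1_I\in F}\alpha\int_Iu_\kappa\int_Iv_{\kappa'}. \tag{7}$$

*Third step: keeping the diagonal.* Multiplying both $\xi_\kappa$ and $\xi_\kappa'$ by the same independent random sign, for each $\kappa$, preserves their joint law. Averaging (7) over these signs removes the terms with $\kappa\ne\kappa'$. For $I=(a,b]$ we have
$$\int_Iu_\kappa\int_Iv_\kappa=-2^{-j-1}\Lambda_{j,p}(a)\Lambda_{j,q}(b),$$
because the support of $\Lambda_{j,p}$ lies to the left of that of $\Lambda_{j,q}$. Two applications of Jensen's inequality now give
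$$\mathbb E\max_T\Big|\sum_\kappa x_\kappa(F)\xi_\kappa\xi'_\kappa\Big|\le800\,\mathbb E\max_T|D_F| .$$
The characteristic function of $\xi_\kappa\xi'_\kappa$ is $(1+s^2)^{-1/2}$. So the sum of two independent copies has the law of $\mathcal E_\kappa$, and the triangle inequality ends the proof. ∎

**Proof of Theorem 3.1 i):** We use the following theorem of Talagrand ([12]; see [13, Ch. 5] for this formulation). For every finite set $V\subset\mathbb R^{\mathcal K}$,
$$\gamma_1(V,\|\cdot\|_\infty)\le C\,\mathbb E\max_{x\in V}\sum_\kappa x_\kappa\mathcal E_\kappa,$$
with $C$ independent of the dimension. Take $V=\{(x_\kappa(F))_\kappa:F\in T\}$. Lemma A.1 gives $\gamma_1(T,d)\le C\gamma_1(V,\|\cdot\|_\infty)$, and Lemma A.2 bounds the expectation. ∎

## B APPENDIX (Proof of the Upper Bound)

We prove Theorem 3.1 ii). The drift is zero and $|\sigma|\le1$. Fix $\varepsilon\in(0,1/8]$. For a block $f=\alpha1_I$, put $z(f)=\alpha X(I)^2-\int f\sigma^2$.

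**Lemma B.1** *Let $g_1,\dots,g_r$ be blocks with disjoint supports, weights at most $w$, and total weight $\mu$. Let $Y$ be the supremum of $|\sum_iz(f_i)|$ over all blocks $f_1,\dots,f_r$ with disjoint supports such that $\|f_i-g_i\|_1\le\varepsilon\|g_i\|_1$. Then, for $x>0$,*
$$\mathbb P\big(Y>C\sqrt\varepsilon\,\mu+Cwx/\sqrt\varepsilon\big)\le4e^{-x}.$$

**Proof:** Order the blocks $g_i=\alpha_i1_{I_i}$ from left to right. Let $m_i$ be the midpoint of $I_i$, and put $m_0=0$ and $m_{r+1}=1$. If $f=\alpha1_I$ satisfies $\|f-g_i\|_1\le\varepsilon\|g_i\|_1$, we find in turn
$$|I_i\setminus I|\le\varepsilon|I_i|,\qquad|\alpha-\alpha_i|\le2\varepsilon\alpha_i,\qquad|I\setminus I_i|\le2\varepsilon|I_i| .$$
So the ends of $I$ are within $2\varepsilon|I_i|$ of those of $I_i$, and $I$ contains $m_i$. Since the $f_i$ have disjoint supports, $f_i$ is supported in $J_i=[m_{i-1},m_{i+1}]$.

Let $\omega_i$ be the supremum of $|z(f)-z(g_i)|$ over the blocks $f$ supported in $J_i$ with $\|f-g_i\|_1\le\varepsilon\|g_i\|_1$. It is $\mathcal F_{m_{i+1}}$-measurable, and
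$$Y\le\Big|\sum_iz(g_i)\Big|+\sum_{i\text{ odd}}\omega_i+\sum_{i\text{ even}}\omega_i. \tag{8}$$

For each end of $I_i$, consider the oscillation of $X$ on the points of $J_i$ within $2\varepsilon|I_i|$ of that end. Let $O_i$ be the sum of these two oscillations. Then
$$\omega_i\le2\alpha_i\big(2|X(I_i)|O_i+O_i^2\big)+2\varepsilon\alpha_iX(I_i)^2+\varepsilon\|g_i\|_1\le C\sqrt\varepsilon\,\|g_i\|_1V_i,$$
where
$$V_i=1+\frac{X(I_i)^2}{|I_i|}+\frac{O_i^2}{\varepsilon|I_i|}.$$
The exponential martingale inequality reads
$$\mathbb P\Big(\sup_{s\le u\le s+h}|X_u-X_s|>y\ \Big|\ \mathcal F_s\Big)\le2e^{-y^2/(2h)}.$$
It gives $\mathbb E[e^{V_i/C}\mid\mathcal F_{m_{i-1}}]\le2$. It also shows that $z(g_i)/\|g_i\|_1$ has a uniformly exponential tail given $\mathcal F_{a_i}$, where $a_i$ is the left end of $I_i$. This variable has conditional mean zero. Hence there is a universal $c_0>0$ such that, for $0\le\lambda\le c_0/w$,
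$$\mathbb E[e^{\lambda\omega_i}\mid\mathcal F_{m_{i-1}}]\le e^{C\lambda\sqrt\varepsilon\|g_i\|_1},\qquad\mathbb E[e^{\pm\lambda z(g_i)}\mid\mathcal F_{a_i}]\le e^{C\lambda^2\|g_i\|_1^2}.$$

Take $\lambda=c_0\sqrt\varepsilon/w$. Let $\Sigma$ be $\pm\sum_iz(g_i)$ or one of the last two sums in (8). Successive conditioning gives $\mathbb Ee^{\lambda\Sigma}\le e^{C\lambda\sqrt\varepsilon\mu}$. Markov's inequality, applied to these four sums, proves the lemma. ∎

Let $T$ be a finite set of designs containing $\emptyset$, with $\gamma=\gamma_1(T,d)>0$. Take partitions $\mathcal B_k$ as in (4). Cells of different levels are regarded as distinct, and $B^-$ denotes the parent of the cell $B$. The next lemma cuts each design into layers, the $k$-th of which is approximately determined by its cell of level $k$.

**Lemma B.2** *To each cell $B$ of level $k\ge1$ one can attach a design $L(B)$, with $w(L(B))\le2\varepsilon^{-1}\operatorname{diam}B^-$, so that the following holds. For every $F\in T$ there is a bijection $p_F$ from the disjoint union of the $L(B_k(F))$, $k\ge1$, onto $F$, such that $\|p_F(g)-g\|_1\le\varepsilon\|g\|_1$.*

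**Proof:** Call two blocks *linked* if their distance is at most $\varepsilon$ times the larger weight. The distance is then at most $1/7$ of the smaller weight. A chain of at most three links starting from $f$ ends within $((8/7)^3-1)\|f\|_1<\|f\|_1$ of $f$. On the other hand, distinct blocks $f,f'$ of one design are at distance $\|f\|_1+\|f'\|_1$. Therefore:

$(*)$ Two blocks of the same design that are joined by at most three links are equal.

Choose a design $G_B$ in each cell $B$, and let
$$H(B)=\{g\in G_B:\varepsilon\|g\|_1>\operatorname{diam}B\}.$$
At level $0$ this set is empty, because $\emptyset\in T$. If $g\in H(B)$ and $F\in B$, the definition of $d$ gives a block $p_F(g)\in F$ within $\varepsilon\|g\|_1$ of $g$. It is unique by $(*)$. Let $L(B)$ consist of the blocks of $H(B)$ that are not of the form $p_{G_B}(g')$, with $g'\in H(B')$ and $B'$ a strict ancestor of $B$.

*Weights.* Let $\delta=\operatorname{diam}B^-$, and suppose that $g\in G_B$ has $\|g\|_1>2\delta/\varepsilon$. Some $g'\in G_{B^-}$ satisfies $\|g-g'\|_1\le\delta$, hence $\|g'\|_1>\delta/\varepsilon$. Then $g'\in H(B^-)$ and $g=p_{G_B}(g')$, so $g\notin L(B)$.

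*Injectivity.* Write $B_k=B_k(F)$ and $G_k=G_{B_k}$. Suppose that $p_F(g)=p_F(g')=f$, with $g\in L(B_k)$, $g'\in L(B_l)$ and $l\le k$. The chain $p_{G_k}(g'),g',f,g$ and $(*)$ give $g=p_{G_k}(g')$. This is impossible if $l<k$, and it means $g=g'$ if $l=k$.

*Surjectivity.* Let $f\in F$. Since $T$ is finite and the sum in (4) converges, $B_k=\{F\}$ for large $k$, and then $f\in H(B_k)$. Take the least $k$ such that $f=p_F(g)$ for some $g\in H(B_k)$. If $g\notin L(B_k)$, then $g=p_{G_k}(g')$ with $g'\in H(B_l)$ and $l<k$. The chain $p_F(g'),g',g,f$ gives $f=p_F(g')$, which contradicts the choice of $k$. ∎

**Proof of Theorem 3.1 ii):** Let $y>0$. For each cell $B$ of level $k\ge1$, apply Lemma B.1 to $L(B)$ with $x=2^k(1+y)$. All the resulting bounds hold outside an event of probability at most
$$\sum_{k\ge1}4\cdot2^{2^k}e^{-2^k(1+y)}\le Ce^{-y}.$$
By Lemma B.2,
$$Z_F(X)=\sum_{k\ge1}\ \sum_{g\in L(B_k(F))}z(p_F(g)),$$
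and the total weight of all these blocks $g$ is at most $(1-\varepsilon)^{-1}\le8/7$. Outside the exceptional event we thus have, for every $F\in T$,
$$|Z_F(X)|\le C\sqrt\varepsilon+C\varepsilon^{-3/2}(1+y)\sum_{k\ge1}2^k\operatorname{diam}B_{k-1}(F).$$
Using (4) and integrating over $y$, we get
$$\mathbb E\max_{F\in T}|Z_F(X)|\le C\sqrt\varepsilon+C\varepsilon^{-3/2}\gamma .$$
Choose $\varepsilon=\min(\sqrt\gamma,1/8)$. Monotone convergence extends the bound to countable families. ∎

## C APPENDIX (Proof of the Window Conditions)

Let $F_n$ be the design of $S_n$, and let $\mathcal D_A=\{F_n:A_n=A\}$. On $\mathcal D_A$ we have
$$d=A^{-1}\min(1,2\rho). \tag{9}$$
Indeed, comparing each block with $0$, or with the block of the same index, shows that $d$ is at most the right side. Conversely, suppose that $d<1/A$. Each interval of either window is then paired with an interval of the other, and their overlap exceeds half of both. This pairing is an increasing bijection, so it preserves the index. Hence $d=2\rho/A$.

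**Proof of Theorem 4.1 i):** Consider a $\rho$-ball of radius $1/4$ about a window $(I_i)$. In this ball the $i$-th interval has length at least $3|I_i|/4$, and its ends are within $|I_i|/3$ of those of $I_i$. Rounding the ends to a grid of step $\varepsilon|I_i|/C$ gives
$$N_A(\varepsilon)\le N_A(1/4)\,(C/\varepsilon)^{2A},\qquad0<\varepsilon\le1/2 .$$
By (3), (9), condition (E) and dominated convergence,
$$\Gamma(\mathcal D_A)\le C\int_0^{1/2}A^{-1}\log\big(1+N_A(\varepsilon)\big)\,d\varepsilon\longrightarrow0 .$$
All the weights in $\mathcal D_A$ equal $1/A$, and $A_n\to\infty$. Lemma 3.1 therefore gives $\Gamma_\infty=0$.

Almost surely $\sigma$ is bounded near $t$, and the windows shrink to $t$. Theorem 3.2 and Remark 2.1 give $Z_{F_n}(X)\to0$ a.s. The centring term is the mean of the averages of $\sigma^2$ over the intervals of the window. There are $A_n/2+O(1)$ of these on each side of $t$, so it tends to $\frac12[\sigma^2(t_+)+\sigma^2(t_-)]$. ∎

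**Proof of Theorem 4.1 ii):** There are $\varepsilon\in(0,1/2)$ and $\beta>0$ such that $N_A(\varepsilon)\ge e^{\beta A}$ for infinitely many $A$. For each such $A$, keep $\lfloor e^{\beta A}\rfloor$ windows that are more than $\varepsilon$ apart. We work along this subsequence. By (3), (9) and Lemma 3.1, it satisfies $0<\Gamma_\infty\le\Gamma_1<\infty$. Theorem 3.2 gives
$$\limsup_n|S_n(W)-1|=\ell\in(0,\infty)\quad\text{a.s.}$$

For $\delta>0$ and $s<t$ close to $t$, put
$$R_v=\int_s^{v\vee s}(\sigma(u)-\sigma(s))\,1_{\{|\sigma(u)-\sigma(s)|\le\delta\}}\,dW_u .$$
By Theorem 3.1 ii), $\mathbb E\sup_nS_n(R)\le K\delta^2$, where $K$ depends only on $\Gamma_1$. The event that $|\sigma-\sigma(s)|\le\delta$ on $[s,2t-s]$ has probability tending to one as $s\uparrow t$. On this event, Remark 2.1, the seminorm property and (2) give
$$\limsup_n\big|S_n(X)^{1/2}-|\sigma(t)|\,S_n(W)^{1/2}\big|\le\sup_nS_n(R)^{1/2}+\delta\sqrt{1+\ell}.$$
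The left side depends on neither $s$ nor $\delta$. Apply Markov's inequality, let $s\uparrow t$, and then let $\delta\to0$. The left side is thus zero a.s. Consequently $\limsup_n|S_n(X)-\sigma^2(t)|=\ell\sigma^2(t)$ along the subsequence. ∎

**Proof of Corollary 4.2:** Let $\nu_A=\#\{n:A_n=A\}$, and let $n_A$ be the largest $n$ with $A_n\le A$.

i) Let $j$ be the index in (1), and put $\phi_n=nt-j$. This sequence is bounded. The points of the window are
$$t+\frac{i-\phi_n+O(\eta_n)}{n},$$
for a range of integers $|i|\le A$ that depends only on $A=A_n$. Fix $\varepsilon\in(0,1)$. For large $A$, two windows of size $A$ are within $\varepsilon$ of each other as soon as $|\log(n/n')|\le\varepsilon/(CA)$ and $|\phi_n-\phi_{n'}|\le\varepsilon/C$. Hence
$$N_A(\varepsilon)\le C\varepsilon^{-2}A\,(1+\log n_A).$$
If $A_n/\log\log n\to\infty$, then $\log\log n_A=o(A)$, and (E) holds.

Conversely, for large $A$ the windows of size $A$ with $n$ a power of 4 are at least $1/2$ apart, as one sees by comparing the lengths of their intervals. There are thus at most $N_A(1/5)$ of them. Under (E), the monotonicity of $A_n$ gives
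$$\log_4n\le O(1)+\sum_{A\le A_n}N_A(1/5)=e^{o(A_n)} .$$

ii) We have $N_A(\varepsilon)\le n_A=e^{o(A)}$.

iii) Let $n$ be large and $A=A_n$. Start from the regular grid, and keep the two points $t_j\le t<t_{j+1}$ fixed. Each of the other $A-1$ points of the window may stay in place or move to the right by $\eta/n$. This gives $2^{A-1}$ candidate windows, at mutual distances at least $\eta/(1+\eta)\ge\eta/2$.

A window of size $A$ chosen for an earlier index is at distance less than $\eta/4$ from at most one candidate. As long as fewer than $2^{A-1}$ such windows have been chosen, we can therefore take a candidate at distance at least $\eta/4$ from all of them. The resulting schemes satisfy, for large $A$,
$$N_A(\eta/10)\ge\min(\nu_A,2^{A-1}).$$
If (E) holds, then $\nu_A\le e^{o(A)}$. By monotonicity $n\le\sum_{A\le A_n}\nu_A\le e^{o(A_n)}$, that is, $A_n/\log n\to\infty$. ∎
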